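# How Many Consumers Does a Discount Need? Strategy-proof Market Segmentation with Integer Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When consumers move freely among a monopolist's market segments, a discount survives only if a single newcomer would make it disappear. We ask how large a population this requires. Valuations are $1,\dots,K$, and aggregate revenue is strictly concave with a unique maximizer $v^*$. If the producer selects the lowest optimal price, every pure equilibrium yields exactly the uniform monopoly profit and serves consumers with valuation $v<v^*$ in batches of size $\operatorname{lcm}(v,\dots,v^*)/(v(v+1))$. We obtain the exact set of equilibrium welfare outcomes when $v^*$ earns at least $K^2$ more in total than any other uniform price. For smooth, uniformly concave revenue on increasingly fine grids, serving valuations a fixed percentage below $v^*$ requires a population exponential in $K$, under every tie-breaking rule and with any number of segments. Finally, we give three incommensurable valuations for which no population is large enough to serve the lowest type.

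## 1 Introduction

Privacy rules allow consumers to delete an account and reappear in another market segment. Kuang, Li, Liu and Yang (2026), henceforth KLLY, show that this freedom can do more for consumers than a ban on price discrimination. In their continuum model, a segmentation that no consumer wishes to leave holds the producer to the uniform monopoly profit, and it can give consumers all the remaining surplus. They support the model with a finite game whose population tends to infinity while the set of valuations stays fixed. *How large must that population be before mobility delivers anything that a ban does not?*

The question arises from the way discounts are protected. A consumer who is priced out of her own segment would like to join a cheaper one. She stays away only if her arrival would raise its price to her valuation. A discount market must therefore be within one person of a price change, at many valuations at once. A continuum can be divided to meet these requirements exactly. A finite population has to meet them in whole numbers.

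Our main result solves the finite game for integer valuations and strictly concave revenue when the producer selects the lowest optimal price, as in KLLY's constructions. Profit equals the uniform monopoly profit at every population size. The number of buyers with a valuation $v$ below the monopoly price $v^*$ is a multiple of
$$
\lambda_v=\frac{\operatorname{lcm}(v,v+1,\dots,v^*)}{v(v+1)} .
$$
If the monopoly price is not nearly tied with another price, one equilibrium serves as many whole batches of every type as the population contains.

These batches are very large. Let valuations be uniform on the whole-dollar amounts from 1 to 99, so that $v^*=50$. Under this pricing rule, a price of 45 requires 9.1 million consumers, a price of 42 requires 4.9 billion, and a price of 41 requires more than 212 billion.

One might hope to escape through a different tie-breaking rule, which permits markets that are only approximately indifferent among prices, and through many small markets whose rounding errors offset one another. Our second theorem shows that the requirement remains exponential. For smooth, uniformly concave revenue on a fine grid, these devices can at most halve the exponent. With a subexponential population, every pure equilibrium has asymptotically the same welfare as uniform pricing.

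Our work is related to two literatures. The first studies the welfare effects of segmentation. Bergemann, Brooks and Morris (2015) identify the attainable surplus pairs. They introduce the equal-revenue markets and the greedy procedure on which our construction is modeled. Haghpanah and Siegel (2022) study a cooperative notion of stability, whose saturation condition also requires entry to raise prices. Both papers have divisible consumers. The closest result is Theorem 2 of KLLY. It bounds the excess profit in the finite game by a term proportional to the number of segments, and it states that every continuum outcome is a limit of finite outcomes. Under the assumptions of our main theorem, the excess profit is zero and the speed of convergence is explicit. We also show that the convergence statement can fail for incommensurable valuations.

The second literature asks when individuals remain pivotal in large populations. Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000) show how randomness limits individual influence. Our game has no randomness, and its obstacle is arithmetic. The growth rate of the least common multiple that we use is known (Qian and Hong, 2013). The proof of our second theorem turns many nearby multiples into a single integer with many divisors. A step of this kind appears in Croot's (2003) work on unit fractions. Here it is derived from a monotonicity property that incentives impose.

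Section 2 sets up the game, and Section 3 states and proves the main result. Section 4 treats fine grids, other pricing rules and incommensurable valuations. The Appendix proves the second theorem.

## 2 Model

We use the finite game of KLLY (Section 4.4), counting consumers instead of market shares. A producer with zero cost faces $N$ consumers with unit demand. Of these, $N_v$ have valuation $v\in\{1,\dots,K\}$. Let $D(v)$ be the number with valuation at least $v$, and let $R(v)=vD(v)$.

**Timeline.** Consumers first sort themselves into nonempty *markets* $X_1,\dots,X_m$, which form a *segmentation*. We place no bound on $m$. The producer then observes each market's composition and posts a price there. A consumer buys if her valuation is at least the price in her market.

**Producer's Strategies.** Let $x_i(v)$ be the number of consumers with valuation $v$ in $X_i$, and define $D_i$ and $R_i$ accordingly. A pricing strategy $\phi$ is *rational* if it assigns a revenue-maximizing price to every nonempty set of consumers. Such a price is always the valuation of a member of the set. The strategy $\phi^{\min}$ selects the lowest one. We write $p_i=\phi(X_i)$, $\pi_i=R_i(p_i)$ and $\bar p=\max_i p_i$.

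**Payoffs.** A consumer with valuation $v$ in $X_i$ receives $\max\{v-p_i,0\}$. Consumer surplus $u$ is the sum of these payoffs, and producer surplus is $\pi=\sum_i\pi_i$.

Except in Section 4.3, we assume that $R$ is strictly concave on $\{1,\dots,K\}$ and has a unique maximizer $v^*\ge 2$. Let $\pi^*$ and $u^*$ be the two surpluses at the uniform price $v^*$. Rational pricing always gives $\pi\ge\pi^*$. Put
$$
\Gamma=\pi^*-\max_{v\ne v^*}R(v),\qquad T_v=v(v+1)N_v .
$$
Every market satisfies
$$
v(v+1)\,x_i(v)=(v+1)R_i(v)-vR_i(v+1). \tag{1}
$$
Applying this identity to the whole population gives
$$
T_v-T_{v-1}=v\,[\,2R(v)-R(v-1)-R(v+1)\,]>0\qquad(2\le v\le K-1). \tag{2}
$$

**Solution Concept.** We study pure equilibria of the consumers' game.

**Definition 1** (KLLY). A segmentation is **strategy-proof** under a rational $\phi$ if no consumer gains strictly by moving alone to another market, where $\phi$ is applied to that market after her arrival.

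A consumer who opens a market of her own is charged her valuation, so this move is never profitable.

## 3 The Main Result and the Proof

For $v<v^*$, let $\Lambda_v=\operatorname{lcm}(v,\dots,v^*)$, so that $\lambda_v=\Lambda_v/(v(v+1))$. Let $y_v$ be the number of consumers with valuation $v$ who buy.

**Theorem 1.** *Suppose the producer uses $\phi^{\min}$.*

*(i) In every strategy-proof segmentation, the highest price is $v^*$ and*
$$
\pi=\pi^*,\qquad u=u^*+\sum_{v<v^*}v\,y_v .
$$
*Moreover, on the range $v<v^*$,*
$$
0\le y_v\le N_v,\qquad \lambda_v\text{ divides }y_v,\qquad v(v+1)y_v\text{ is nondecreasing in }v. \tag{3}
$$

*(ii) Suppose $\Gamma\ge K^2$. Every vector satisfying (3) arises from a strategy-proof segmentation with at most $v^*$ markets. In particular, a price $p<v^*$ is charged in some strategy-proof segmentation **if and only if** $N_p\ge\lambda_p$, and the largest consumer surplus is*
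$$
u^*+\sum_{v<v^*}v\,\lambda_v\left\lfloor N_v/\lambda_v\right\rfloor. \tag{4}
$$

Without the floors, (4) is the buyer-optimal surplus of the continuum model. In the best finite equilibrium, the number of unserved consumers of type $v<v^*$ is the remainder of $N_v$ modulo $\lambda_v$.

To illustrate, let $K=99$ and $N_v=N/99$. Then $v^*=50$ and $\Gamma=N/99$, so part (ii) applies to every such population above one million. The smallest population that supports the price $p$ is as follows.

| Price $p$ | Batch size $\lambda_p$ | Smallest population |
|---:|---:|---:|
| 46 | 29,400 | 2,910,600 |
| 45 | 92,120 | 9,119,880 |
| 44 | 1,059,380 | 104,878,620 |
| 43 | 47,672,100 | 4,719,537,900 |
| 42 | 49,942,200 | 4,944,277,800 |
| 41 | 2,147,514,600 | 212,603,945,400 |
| 25 | about $4.8\times10^{18}$ | about $4.7\times10^{20}$ |

The reason is that concavity leaves some consumer without surplus at every valuation between $p$ and $50$. To deter all of them, a market priced at $p$ must earn the same revenue at each of these prices. That revenue is then a multiple of each price.

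### Proof for Necessity

Let $E$ be the set of valuations held by at least one consumer with zero payoff. Every price belongs to $E$, and $\max E=\bar p$. If $v\notin E$, every consumer with valuation $v$ buys at a price below $v$. Define
$$
g_i(v)=R_i(v)+v=v\,(D_i(v)+1),
$$
the revenue from price $v$ in $X_i$ after one more buyer arrives. The next lemma applies to all of $E$ the deviation that KLLY consider at the highest price.

**Lemma 1.** *Let a segmentation be strategy-proof under a rational $\phi$. If $e\in E$ and $e>p_i$, then $g_i(v)\le g_i(e)$ for every $v<e$. The inequality is strict if $\phi=\phi^{\min}$.*

*Proof.* A consumer with valuation $e$ and zero payoff is not in $X_i$. If she enters, a price $v\le e$ earns $g_i(v)$, while a price above $e$ earns at most $\pi_i<g_i(p_i)$. The new price is therefore at most $e$, and she gains unless it equals $e$. So $e$ must be optimal after entry. Under $\phi^{\min}$ it must be the lowest optimal price. ∎

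In particular, $g_i$ is nondecreasing on $E\cap[p_i,\bar p]$, and
$$
\pi_i+p_i\le g_i(e)\le\pi_i+e\qquad\text{for } e\in E\cap[p_i,\bar p]. \tag{5}
$$

**Lemma 2.** *In a segmentation that is strategy-proof under $\phi^{\min}$, we have $\bar p=v^*$, and $R_i(v)=\pi_i$ whenever $p_i\le v\le v^*$.*

*Proof.* Revenues are integers, so the strict inequality $g_i(e-1)<g_i(e)$ gives
$$
R_i(e-1)\le R_i(e)\qquad\text{for } e\in E,\ e>p_i. \tag{6}
$$
We claim that every integer $e$ between the lowest price and $\bar p$ belongs to $E$ and is optimal in all markets with $p_i\le e$. This holds at the lowest price. Suppose it holds at some $e<\bar p$, and let $e'$ be the next element of $E$.

Take a market with $p_i\le e$. Since $R_i(e)=\pi_i\ge R_i(e+1)$, identity (1) gives
$$
e(e+1)\,x_i(e)\ge\pi_i .
$$
On the other hand, (1) and (6) give
$$
(e'-1)e'\,x_i(e'-1)\le R_i(e')\le\pi_i .
$$
Suppose $e'-1>e$. Then $e'-1\notin E$, so all consumers with this valuation are in markets priced at most $e$. Summing over those markets yields $T_{e'-1}\le T_e$, contrary to (2). Hence $e'=e+1$, and (6) shows that $e+1$ is optimal in each of them. It is also optimal in the markets priced at $e+1$. This proves the claim.

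Thus $\bar p$ is optimal in every market. It follows that $R(\bar p)=\pi\ge\pi^*$, so $\bar p=v^*$. ∎

Lemma 2 gives $\pi=\pi^*$. Everyone with valuation at least $v^*$ buys, so total surplus is $\pi^*+u^*+\sum_{v<v^*}vy_v$, which gives the formula for $u$. For $p_i\le v<v^*$, Lemma 2 shows that $\Lambda_v$ divides $\pi_i$, and (1) gives $v(v+1)x_i(v)=\pi_i$. Therefore
$$
v(v+1)\,y_v=\sum_{i:\,p_i\le v}\pi_i ,
$$
which is nondecreasing in $v$ and divisible by $\Lambda_v$. This proves (3).

### Proof for Sufficiency

Let $(y_v)$ satisfy (3). Put $S_0=0$, $S_v=v(v+1)y_v$ for $1\le v<v^*$, and $S_{v^*}=\pi^*$. By (1), (2) and $\Gamma\ge K^2$,
$$
\pi^*-T_v\ \ge\ \pi^*-T_{v^*-1}=v^*[\pi^*-R(v^*-1)]\ \ge\ v^*K^2\qquad(v<v^*). \tag{7}
$$
For each $p\le v^*$ with $\pi_p:=S_p-S_{p-1}>0$, open a market $X_p$, indexed by its intended price. The number $\pi_p$ is divisible by every integer in $[p,v^*]$. By (7), the market $X_{v^*}$ is opened and $\pi_{v^*}\ge v^*K^2$. We fill the markets in three stages.

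*Valuations at least $v^*$.* Give $X_p$ exactly $\pi_p/v^*$ places, the $j$th of which accepts valuations up to $\pi_p/j$. There are $D(v^*)$ places in all, and each accepts $v^*$. For $v^*<v\le K$, the number of places accepting $v$ is
$$
\sum_p\lfloor\pi_p/v\rfloor\ \ge\ \pi^*/v-v^*\ \ge\ D(v),
$$
because $\Gamma\ge K^2$. We can therefore match consumers to places in decreasing order. This gives $R_p(v^*)=\pi_p$ and $R_p(v)\le\pi_p$ for $v>v^*$.

*Buyers with valuation $v<v^*$.* Put $\pi_p/(v(v+1))$ of them in each $X_p$ with $p\le v$. This uses $y_v$ consumers and makes $R_p$ equal to $\pi_p$ on $[p,v^*]$.

*Other consumers with valuation $v<v^*$.* Distribute them among the markets with $p>v$, placing at most
$$
c_p(v)=\left\lceil\frac{\pi_p}{v(v+1)}\right\rceil-2
$$
in $X_p$. These capacities are nonnegative, since $\pi_p\ge p(p+1)$ for $p<v^*$ and $\pi_{v^*}\ge v^*K^2$. They suffice, because (7) and $2(v^*-v)v(v+1)\le v^*K^2$ give
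$$
\sum_{p>v}c_p(v)\ \ge\ \frac{\pi^*-S_v}{v(v+1)}-2(v^*-v)\ \ge\ \frac{T_v-S_v}{v(v+1)}=N_v-y_v .
$$

Since $c_p(v)<\pi_p/(v(v+1))-1$, summing gives $D_p(v)<\pi_p/v-1$ for every $v<p$. Equivalently, $g_p(v)<\pi_p$. Hence $\phi^{\min}(X_p)=p$, and no entrant can push the price below $p$. An entrant with valuation below $p$ thus gains nothing. If her valuation is $v\ge p$, the price $\min\{v,v^*\}$ earns $\pi_p+\min\{v,v^*\}$, strictly more than any lower price. She obtains at most $\max\{v-v^*,0\}$, which she is already guaranteed. The segmentation is strategy-proof.

It remains to check the last two assertions. If $p<v^*$ is charged, then $y_p>0$, so $N_p\ge\lambda_p$. Conversely, if $N_p\ge\lambda_p$, take $S_v=0$ for $v<p$ and $S_v=\Lambda_p$ for $p\le v<v^*$. This satisfies (3) because $T_v$ is increasing.

For (4), take $S_v=\Lambda_v\lfloor T_v/\Lambda_v\rfloor$, the largest value that (3) allows. For $v+1<v^*$, this number is a multiple of $\Lambda_{v+1}$ and is at most $T_{v+1}$, so $S_v\le S_{v+1}$. This completes the proof of Theorem 1. ∎

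## 4 Discussions

### 4.1 Fine Valuation Grids

Fix $K$ and the population shares, and let $N$ grow. Taking $y_v=\lambda_v\lfloor\theta N_v/\lambda_v\rfloor$ for $\theta\in[0,1]$ recovers the entire welfare interval of KLLY in the limit. We now let the number of valuations grow as well. Logarithms are natural unless a base is shown.

**Definition 2.** A sequence of economies with $K\to\infty$ is **smooth** if, for some constant $C$,
$$
N_v\le \frac{CN}{K}\quad(1\le v\le K),\qquad 2R(v)-R(v-1)-R(v+1)\ge\frac{N}{CK}\quad(2\le v\le K-1).
$$
A corresponding sequence of segmentations **reaches the discount** $\delta\in(0,1)$ if some consumer with valuation $(1-\delta+o(1))v^*$ buys.

Smoothness is the discrete form of a bounded density with uniformly concave revenue. Uniform valuations with odd $K$ are an example. The first inequality gives $D(\lceil K/(2C)\rceil)\ge N/2$, and hence $v^*\ge\pi^*/N\ge K/(4C)$. The second, together with (2), gives $N_v\ge N/(3CK)$ for $2\le v<K$.

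Define
$$
\psi(\delta)=\sum_{k\ge1}\frac1k\min\Big\{\delta,\frac1{k+1}\Big\},\qquad \underline\psi(\delta)=\sum_{k\ge2}\frac1k\min\Big\{\delta,\frac1{k+1}\Big\}.
$$
Both functions are continuous and concave. They increase strictly on $[0,\frac12]$ and thereafter equal $1$ and $\frac12$, respectively. Concavity gives $\underline\psi(\delta)\ge\min\{\delta,\frac12\}$, so $\underline\psi\ge\psi/2$. As $\delta\to0$, both are asymptotic to $\delta\log(1/\delta)$.

The first estimate below is essentially Corollary 1.3 of Qian and Hong (2013). We recall the argument because we also need the second.

**Lemma 3.** *Let $b\to\infty$ and $a=(1-\delta+o(1))b$. Then*
$$
\log\operatorname{lcm}(a,\dots,b)=(\psi(\delta)+o(1))\,b,\qquad \log\operatorname{lcm}\{v\in[a,b]: v\text{ composite}\}\ge(\underline\psi(\delta)-o(1))\,b .
$$

*Proof.* A prime $P\in(b/(k+1),b/k]$ has a multiple in $[a,b]$ exactly when $kP\ge a$. For fixed $k$, the prime number theorem shows that the logarithms of these primes sum to $(\min\{\delta,1/(k+1)\}/k+o(1))b$. The indices $k>k_0$ contribute $O(b/k_0)$, and higher prime powers contribute $o(b)$. For $k\ge2$, the multiple $kP$ is composite. ∎

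**Proposition 1.** *Consider a smooth sequence with $(\log N)/v^*\to\gamma\in[0,\infty]$, and let the producer use $\phi^{\min}$. Strategy-proof segmentations cannot reach the discount $\delta$ if $\gamma<\psi(\delta)$. They can reach it if $\gamma>\psi(\delta)$ and $\Gamma\ge K^2$.*

*Proof.* For $v=(1-\delta+o(1))v^*$, Lemma 3 gives $\log\lambda_v=(\psi(\delta)+o(1))v^*$, while $\log N_v=\log N+O(\log K)$. Apply Theorem 1. ∎

Because $\psi$ is constant beyond $\frac12$, welfare jumps at $\gamma=1$. Take uniform valuations with odd $K$, and measure the largest consumer gain $u-u^*$ as a fraction of the buyer-optimal gain. For $0<\gamma<1$, formula (4) shows that this fraction tends to $1-(1-\delta)^2$, where $\psi(\delta)=\gamma$. This limit is below $3/4$. For $\gamma>1$, the fraction tends to $1$.

### 4.2 Other Pricing Rules

Ties can make discount markets smaller. Suppose a market priced at $4$ must deter the valuations $5$, $6$ and $7$. Under $\phi^{\min}$, its revenue is a multiple of $420$, so it needs at least $105$ buyers. Now consider nine buyers whose demands at the prices $4,5,6,7$ are $9,7,6,5$. The price $4$ is optimal, and $g$ takes the values $40,40,42,42$. This market deters entry if the producer breaks ties upward after an arrival.

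Lemma 2 is therefore unavailable for a general pricing rule. Revenues need not be equal across prices, and $E$ may have gaps. The population must nevertheless be exponentially large.

**Theorem 2.** *Consider a smooth sequence of economies, with arbitrary rational pricing strategies and any number of markets. If strategy-proof segmentations reach the discount $\delta\in(0,1)$, then*
$$
\log N\ \ge\ \big(\underline\psi(\delta)-o(1)\big)\,v^* .
$$

*Proof.* See Appendices A and B. ∎

Since $\underline\psi\ge\psi/2$, no pricing rule improves the exponent in Proposition 1 by more than a factor of two. The possible factor tends to one as $\delta\to0$.

The proof has two parts. First, a gap in $E$ can be sustained only by the rounding errors of very many markets. One of them would then have size polynomial in $K$ and a nearly monotone $g_i$, which is arithmetically impossible. Second, once the gaps are excluded, $g_i(v)$ is a slowly increasing sequence whose $v$th term is a multiple of $v$. Such a sequence is linear at almost every point, and its intercept is divisible by almost every composite valuation in the range.

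**Corollary 1.** *In a smooth sequence with $\log N=o(K)$, all strategy-proof segmentations, under all rational pricing strategies, satisfy*
$$
(\pi-\pi^*)/\pi^*\to0\qquad\text{and}\qquad (u-u^*)/\pi^*\to0 .
$$

*Proof.* See Appendix B. ∎

### 4.3 Incommensurable Valuations

Without a common unit of money, even an unlimited population may be insufficient. Lemma 1 and (5) did not use integrality or concavity, so they hold for any finite set of positive valuations. Let $\tau=(1+\sqrt5)/2$, so that $1/\tau+1/\tau^2=1$.

**Proposition 2.** *Let the valuations be $1,\tau,\tau^2$, with population shares sufficiently close to $\frac18,\frac28,\frac58$. For every $N$ and every rational pricing strategy, no consumer with valuation $1$ buys in a strategy-proof segmentation.*

*Proof.* Consider a market priced at $p\in\{1,\tau\}$, with $x$ consumers at valuation $p$ and $x'$ above it. Optimality against the price $\tau p$ gives $x+x'\ge\tau x'$, that is, $x'\le\tau x$. Since $\tau<2$, the markets priced at $1$ cannot hold all consumers with valuation $\tau$. Since $3\tau<5$, the markets priced at $1$ or $\tau$ cannot hold all those with valuation $\tau^2$. Hence $\tau,\tau^2\in E$.

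Suppose $X_i$ has price $1$ and $s\ge1$ members. By (5), $(s+1)/e-1\le D_i(e)\le s/e$ for $e\in\{\tau,\tau^2\}$. Both inequalities are strict because $e$ is irrational. Adding over the two values of $e$ gives
$$
s-1<D_i(\tau)+D_i(\tau^2)<s,
$$
which is impossible for an integer. ∎

The last step is the classical argument for the Rayleigh–Beatty theorem on complementary sequences. In this example the monopoly price $\tau^2$ is unique, and the buyer-optimal outcome serves everyone. That outcome is not a limit of finite equilibria along any sequence of population sizes. Theorem 2(ii) of KLLY thus needs an additional hypothesis on the valuations. Their continuum theorem is unaffected.

## 5 Concluding Remarks

Consumer mobility can restrain the producer, and it can support discounts that bring new buyers into the market. With integer valuations, strictly concave revenue and the lowest optimal price, the first effect is exact at every population size. For smooth economies on a fine grid, the second requires exponentially many consumers under any rational pricing rule. The gains predicted by the continuum model are therefore most plausible when there are only a few valuation levels.

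Our results concern pure equilibria with costless movement, and one quantitative question remains open. For general tie-breaking, when $\Gamma\ge K^2$, we have placed the critical exponent between $\underline\psi(\delta)$ and $\psi(\delta)$ without determining it. The difference comes from prime valuations above $v^*/2$. As the valuations $5$ and $7$ show in Section 4.2, a market can fall one unit short of indifference at such a price and still deter entry.

## Appendix A: Nondecreasing Sequences of Multiples

All functions in this appendix are integer-valued and defined on intervals of positive integers. Besides the prime number theorem, the appendices use three standard facts:

- $\operatorname{lcm}(1,\dots,q)\ge2^{q-1}$ (see Nair, 1982).
- An integer at most $K$ has at most $K^{o(1)}$ divisors.
- There are $O(K/\log^2K)$ primes $P\le K$ for which $2P+1$ or $2P-1$ is prime. This is Brun's sieve bound (see Halberstam and Richert, 1974).

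**Lemma 4.** *Let $h$ be nondecreasing on $[a,b]$, where $b-a\ge4$, and suppose $k\mid h(k)$ for every $k$. Suppose $h(b)-h(a)\le A(b-a)$ for a positive integer $A$, and put*
$$
q=\big\lfloor((b-a)/4)^{1/(2A+1)}\big\rfloor .
$$
*Then there are $k\in[a,b]$ and an integer $B$ divisible by $\operatorname{lcm}(1,\dots,q)$ such that $h(k)-2Ab\le B\le h(k)$.*

*Proof.* For $0\le j\le2A+1$, a *$j$-block* is an interval $[lq^j,(l+1)q^j]\subseteq[a,b]$ with $l$ an integer. Its *slope* is the increase of $h$ across it, divided by $q^j$. This is a nonnegative integer, because $q^j$ divides $h$ at both endpoints. Let $\sigma_j$ be the least slope of a $j$-block.

The slope of a $(j+1)$-block is the average of the slopes of its $q$ constituent $j$-blocks, so $\sigma_j\le\sigma_{j+1}$. The $(2A+1)$-blocks cover at least half of $[a,b]$, so $\sigma_{2A+1}\le2A$. Hence $\sigma_j=\sigma_{j+1}=:\sigma$ for some $j$.

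In a $(j+1)$-block of slope $\sigma$, every $j$-block must then have slope $\sigma$. Thus $h(k)-\sigma k$ takes a single value $B$ at $q+1$ consecutive multiples $k$ of $q^j$. Each of these points divides $B$, and every positive integer up to $q$ divides one of them. ∎

**Lemma 5.** *Fix $c>0$ and let $K\to\infty$. Suppose $cK\le a$ and $a+cK\le b\le K$. Let $g$ be nondecreasing on $[a,b]$, and suppose that, for some $\rho\ge K^{1.1}$ and all $v\in[a,b]$,*
$$
v\mid g(v),\qquad \rho<g(v)\le\rho+v,\qquad g(b)-g(a)\le\tfrac32(b-a).
$$
*Then there are $a'=a+o(K)$ and $b'=b-o(K)$ such that*
$$
\rho\ \ge\ e^{-o(K)}\operatorname{lcm}\{v\in[a',b']:v\text{ composite}\}.
$$

*Proof.* Lemma 4 with $A=2$ gives an integer $B$ divisible by $\operatorname{lcm}(1,\dots,q)$, where $q\ge K^{1/6}$ and $|B-\rho|\le4K$. In particular $0<B\le2\rho$ for large $K$.

*A common slope.* Let $\mathcal D$ be the set of divisors of $B$ in $[a,b]$. For $t\in[a,b]$, the product of the first seven primes above $t^{1/7}$ divides $B$ and equals $(1+o(1))t$. So every point of $[a,b]$ is within $o(K)$ of $\mathcal D$. For $v\in\mathcal D$, the hypotheses force
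$$
g(v)=B+\sigma_vv,\qquad \sigma_v=\lfloor(\rho-B)/v\rfloor+1=O(1).
$$
For consecutive $v<v'$ in $\mathcal D$, we have $0\le g(v')-g(v)=(\sigma_{v'}-\sigma_v)v+o(K)$. Therefore $\sigma_v$ is nondecreasing on $\mathcal D$.

If $\rho\ge B$, the formula for $\sigma_v$ shows that it is also nonincreasing, so it is a positive constant. If $\rho<B$, then $\sigma_v\le0$. Each negative value occurs at most once because $g$ is nondecreasing, so $\sigma_v=0$ after the first $O(1)$ elements of $\mathcal D$.

In either case, there are $a'=a+o(K)$ and $b'=b-o(K)$ in $\mathcal D$ with $\sigma_{a'}=\sigma_{b'}=:\sigma\ge0$. The bound on $g(b)-g(a)$ gives $\sigma\le1$. If $\sigma=0$, then $g=B$ throughout $[a',b']$. Every integer there divides $B$, and we are done.

*Departures from linearity.* Suppose $\sigma=1$, and put $z(v)=B+v-g(v)$ on $[a',b']$. Then
$$
z(a')=z(b')=0,\qquad z(v+1)\le z(v)+1,\qquad v\mid B-z(v).
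$$
In particular, every common divisor of $v$ and $B$ divides $z(v)$.

Let $r+1,\dots,r+H$ be a maximal run on which $z>0$. Then $1\le z(r+j)\le j$. For $d\le\min\{H,q\}$, some $r+j$ with $1\le j\le d$ is a multiple of $d$. Since $d$ divides $z(r+j)$, we must have $j=d$ and $z(r+d)=d$. Thus $\operatorname{lcm}(1,\dots,\min\{H,q\})$ divides $r$. As $r\le K$ and $q>1+\log_2K$, we conclude that
$$
H\le1+\log_2K,\qquad \operatorname{lcm}(1,\dots,H)\mid r,\qquad z(r+j)=j\quad(1\le j\le H).
$$
On a maximal run $r-H,\dots,r-1$ with $z<0$, we have $-j\le z(r-j)\le-1$. The same argument gives the same conclusions, with $z(r-j)=-j$.

It follows that $|z|<d_0:=\lfloor\log_2K\rfloor+2$ everywhere. For any $s\le K^{0.9}$, choose a multiple $v$ of $sd_0$ in $[a',b']$. Since $d_0\le q$, we have $d_0\mid z(v)$, so $z(v)=0$ and $v\mid B$. Hence every $s\le K^{0.9}$ divides $B$.

Consequently, $v$ is prime if $|z(v)|=1$. If $|z(v)|=2$, then $v=r\pm2$ is even and $v/2$ is prime. Indeed, a prime factor $s\le\sqrt K$ of $v/2$ would give $2s\mid z(v)$.

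*Counting the exceptions.* A run of length one consists of a prime. A longer run gives a prime $P=(r\pm2)/2$ for which $2P\mp1$ is also prime, so there are $O(K/\log^2K)$ longer runs. Let $H_0=\lceil3\log_2\log K\rceil$. In a run longer than $H_0$, the endpoint $r$ is a multiple of $\operatorname{lcm}(1,\dots,H_0+1)\ge\log^3K$. There are $O(K/\log^3K)$ such runs, each of length $O(\log K)$.

Altogether, $O(K\log\log K/\log^2K)$ composite numbers in $[a',b']$ have $z\ne0$. Their product is $e^{o(K)}$. Every other composite number in the interval divides $B$, and $0<B\le2\rho$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Take a strategy-proof segmentation in each economy of a smooth sequence, and put $\kappa=N/(CK)$. All statements are for sufficiently large $K$. A *gap* is a pair $e<e'$ of consecutive elements of $E$, and its *length* is $e'-e$.

**Step 1: The number of markets and the highest price.** Suppose $X_i$ contains a buyer with valuation $v<\bar p$, and let $e'$ be the least element of $E$ above $v$. Lemma 1 and $D_i(e')\le D_i(v)-1$ give $v(D_i(v)+1)\le e'D_i(v)$. Hence
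$$
e'-v\ \ge\ \frac{v}{D_i(v)}\ \ge\ \frac{v^2}{\pi_i}. \tag{8}
$$

At most $N/\sqrt K$ markets have $\sqrt K$ or more members. If a smaller market has price $p<\bar p$, then (8) shows that every higher price is at least $p(1+K^{-1/2})$. The smaller markets therefore use $O(\sqrt K\log K)$ distinct prices. Each price $p$ is used by at most $N_p\le CN/K$ markets. Thus
$$
m=O(NK^{-1/2}\log K),\qquad mK/\kappa=O(K^{3/2}\log K). \tag{9}
$$
As in KLLY, summing (5) at $e=\bar p$ gives
$$
\pi^*\le\pi\le R(\bar p)+mK\le\pi^*+o(NK). \tag{10}
$$
Smoothness gives $\pi^*-R(v^*\pm j)\ge\kappa j(j-1)/2$. By (9) and (10), $|\bar p-v^*|\le K^{0.8}$.

**Step 2: Gaps are short.** Fix a gap $e<e'$. Let $I$ be a collection of markets, each priced at most $e$, that contains all consumers with valuations strictly between $e$ and $e'$. The collection of all markets priced at most $e$ qualifies.

The total revenue of the markets outside $I$ is proportional to $v$ on $(e,e']$, and at $e$ it is at least the value of the same linear function. It therefore lies weakly below its chord on $[e,e']$. Aggregate revenue exceeds its own chord by at least $\kappa(v-e)(e'-v)/2$. Hence $G=\sum_{i\in I}g_i$ also exceeds its chord by at least this amount. Since $G(e)\le G(e')$, we obtain
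$$
\sum_{i\in I}\big[g_i(e')-g_i(v)\big]+\frac\kappa2(v-e)(e'-v)\ \le\ \sum_{i\in I}\big[g_i(e')-g_i(e)\big]\qquad(e\le v\le e'). \tag{11}
$$
Every bracket is nonnegative by Lemma 1. By (5), a given market contributes at most $K$ in total to the right-hand sides for all gaps.

Evaluating (11) at an integer nearest the midpoint gives $\kappa((e'-e)^2-1)/8\le mK$. By (9), every gap has length at most $K^{0.8}$.

Call a market *large* if $\pi_i\ge K^{1.1}$. By (8), any market containing a buyer with valuation in $[K^{0.95},\bar p)$ is large. So when $e\ge K^{0.95}$, we may take $I$ in (11) to consist of the large markets priced at most $e$.

**Step 3: There are few large discount markets.** Fix $\eta\in(0,\frac1{10})$ and put $t_0=\lfloor(1-\eta)v^*\rfloor$. Let $m(t)$ count the large markets priced at most $t$. We claim that
$$
m(t_0)<N/K^3. \tag{12}
$$

Suppose not. Put $L=\lfloor\eta v^*/200\rfloor$ and $t_j=t_0+jL$. By Step 1, $t_{100}<\bar p$. Since $m(t_{100})\le N\le K^3m(t_0)$, some $j<100$ satisfies $m(t_{j+1})\le K^{0.03}m(t_j)$. Let $J=[t_j,t_{j+1}]$.

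For $v\in J$, let $v^+$ be the least element of $E$ that is at least $v$. For each of the $m(t_j)$ large markets priced at most $t_j$, define
$$
\Delta_i(v)=g_i(v^+)-g_i(v)\ge0 .
$$
This vanishes if $v\in E$. Otherwise $v$ lies inside a gap with $K^{0.95}\le e\le t_{j+1}$, and all these markets are priced at most $e$. Each gap contains at most $K^{0.8}$ such points. Summing (11) over them gives
$$
\sum_i\sum_{v\in J}\Delta_i(v)\ \le\ K^{0.8}\cdot K\cdot m(t_{j+1})\ \le\ K^{1.83}\,m(t_j).
$$
These markets also have at most $N\le K^3m(t_j)$ members in total. By Markov's inequality, one of them has both $\sum_{v\in J}\Delta_i(v)\le3K^{1.83}$ and at most $3K^3$ members. Fix this market. Its profit satisfies
$$
K^{1.1}\le\pi_i\le3K^4. \tag{13}
$$

At most $3K^{0.93}$ points of $J$ have $\Delta_i(v)>K^{0.9}$. Each has at most $K^{o(1)}$ divisors, so some integer $d\in[K^{0.95},2K^{0.95}]$ divides none of them. For $kd\in J$, define
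$$
h(k)=g_i(kd)/d=k\,(D_i(kd)+1).
$$
Then $k\mid h(k)$. The function $v\mapsto g_i(v^+)$ is nondecreasing, so $h(k+1)\ge h(k)-K^{0.9}/d>h(k)-1$. Thus the integer-valued function $h$ is nondecreasing.

By (5), $|g_i(kd)-\pi_i|\le K$. So $h$ rises by at most $2K/d$ over an interval of length at least $L/(2d)$, which is of order $K^{0.05}$. Lemma 4 applies with a constant $A$ depending only on $C$ and $\eta$, and with $q$ at least a fixed positive power of $K$. It gives a multiple $B$ of $\operatorname{lcm}(1,\dots,q)$ with $|dB-\pi_i|\le(2A+1)K$. By (13), $0<B\le4K^4<2^{q-1}$, a contradiction. This proves (12).

**Step 4: Completion of the proof of Theorem 2.** Suppose a gap with $K^{0.95}\le e\le t_0$ had length at least two. Then (11) at $v=e+1$ and (12) would give $\kappa/2\le Km(t_0)<N/K^2$, which is false for $K>2C$. All such gaps therefore have length one.

Now let $X_i$ contain a buyer with valuation $v_0=(1-\delta+o(1))v^*$, and choose $\eta<\min\{\delta,1-\delta,\frac1{10}\}$. This market is large by Step 2. Put
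$$
a=\max\{p_i,\lceil\eta v^*\rceil\}\le v_0,\qquad b=t_0 .
$$
An integer of $[a,b]$ outside $E$ would lie inside a gap with $K^{0.95}\le a-K^{0.8}\le e\le t_0$, which is impossible. Hence $E$ contains every integer in $[a,b]$.

By Lemma 1 and (5), $g_i$ is nondecreasing on $[a,b]$ and satisfies $\pi_i<g_i(v)\le\pi_i+v$. If $a=p_i$, then $g_i(b)-g_i(a)\le b-a$. Otherwise $a\le b/3$, and $g_i(b)-g_i(a)\le b\le\frac32(b-a)$. Both $a$ and $b-a$ are at least a fixed positive multiple of $K$.

Apply Lemma 5 with $\rho=\pi_i$, and then Lemma 3 to the part of $[a',b']$ above $v_0$. We obtain
$$
\log(NK)\ \ge\ \log\pi_i\ \ge\ \left[(1-\eta)\,\underline\psi\!\left(\frac{\delta-\eta}{1-\eta}\right)-o(1)\right]v^* .
$$
Since $\log K=o(v^*)$ and $\underline\psi$ is continuous, letting $\eta\to0$ proves the theorem. ∎

**Proof of Corollary 1.** Recall that $\pi^*\ge NK/(4C)$. The assertion about profit follows from (10).

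Fix $\varepsilon\in(0,\frac12)$. For large $K$, no consumer with valuation in $[\varepsilon v^*,(1-\varepsilon)v^*]$ buys. Otherwise a subsequence would reach some discount $\delta\in[\varepsilon,1-\varepsilon]$, contrary to Theorem 2. Every consumer with valuation at least $\bar p=v^*+o(K)$ does buy. Since $N_v\le CN/K$, total surplus differs from $\pi^*+u^*$ by $O(\varepsilon NK)$. Letting $\varepsilon\to0$ gives the assertion about consumer surplus. ∎
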